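# A short proof of Efron's covariance formula for correlated normal variates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efron (2010) expressed the covariance of the empirical cdf of $N$ correlated normal variates through the moments of their pairwise correlations. His model has finitely many classes, each with its own mean and variance, bivariate normal pairs, and one distribution of correlations common to all pairs of classes. We prove the formula under the same assumptions, without bins, Hermite polynomials or Mehler's identity. The covariance of two threshold indicators is an integrable function of the thresholds, its Fourier transform is an exponential series, and one Gaussian integral justifies inverting that series term by term. The argument covers correlations $\pm1$ at no extra cost and gives uniform convergence. An error bound for the root mean square approximation follows.

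*Key words:* empirical cdf, correlation penalty, tetrachoric series, Hoeffding's identity, Fourier inversion

## 1 Introduction

A study that reports thousands of z-values, one per gene for instance, is often summarized by the fraction lying beyond a threshold,

$$\hat F(x)=\#\{k: z_k\ge x\}/N. \tag{1.1}$$

This fraction is the denominator of the usual false discovery rate estimate. When the z-values are correlated, its variance can be far larger than the binomial formula suggests. Theorem 1 of Efron (2010) says by how much, and the purpose of this paper is to give that theorem a simpler proof.

The simplest case shows the form of the answer. Write $\varphi$ for the standard normal density, $\varphi^{(n)}$ for its $n$th derivative, and $\Phi^+=1-\Phi$ for its upper tail area. If each $z_k$ is $\mathcal N(0,1)$ and each pair is bivariate normal, then

$$\operatorname{Var}\{\hat F(x)\}=\frac{\Phi(x)\Phi^+(x)}{N}+\Big(1-\frac1N\Big)\sum_{j\ge1}\frac{\alpha_j}{j!}\,\varphi^{(j-1)}(x)^2, \tag{1.2}$$

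where $\alpha_j$ is the average $j$th power of the pairwise correlations.

For an example adapted from Efron's, take five blocks of 1200 variates, with correlation $.20$ within blocks and $-.05$ between them. The standard deviation of $\hat F(2)$ is $.0083$. The binomial term alone gives $.0019$, and adding only the term $j=2$ gives $.0079$. Most of the effect is thus carried by the root mean square (rms) correlation $\alpha_2^{1/2}$.

Section 2 proves the full multi-class theorem. All of the analysis is in two displays, a Fourier transform (2.8) and a bound (2.9). Section 3 bounds the error of the rms approximation. Remarks, including a comparison with other proofs, are in Section 4, and Section 5 summarizes. Efron's second theorem, on the approximate normality of non-null z-values, is a separate supporting result and is not treated here.

The series underlying (1.2) is the tetrachoric series of Pearson (1900). Efron reaches it by finding the covariance of histogram counts, substituting Mehler's (1866) expansion of the bivariate normal density, summing over bins, and shrinking the bins. Later treatments work with pairs of indicators but still rest on Mehler's expansion; see Schwartzman (2010), Schwartzman and Lin (2011), Delattre and Roquain (2016), and Sun and Stephens (2018, Appendix E). A closely related route expands each indicator in the Hermite basis, as in Lancaster (1958) and, recently, Calleo (2026) and Shang and Guo (2026). These derivations are brief once the expansion is granted, but the expansion is where the work lies. We do not quote it in any form.

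Two of the ideas used below are old. The first is to expand the factor $e^{-\rho st}$ of the normal characteristic function, as Kendall (1941) did. The closest recent version is Theorem 4.1 of Morrison and Basor (2024). It treats $|\rho|<1$ and functions in $L^2(\mathbb R)$ with bounded transforms, which excludes the indicator of a half-line. Their Example 4.4 handles $\Phi$ by a principal value. The second idea is the covariance identity of Hoeffding (1940), which Newman (1980) applied to complex exponentials. Our contribution is to combine the two with the bound (2.9), so that the whole theorem needs just one interchange of series and integral.

## 2 The covariance of the empirical cdf

Let $z_1,\dots,z_N$, $N\ge2$, be partitioned into classes $\mathcal C_c$ of sizes $N_c=Np_c\ge 1$, with

$$z_k\sim\mathcal N(\mu_c,\sigma_c^2)\quad\text{for }k\in\mathcal C_c,\qquad \sigma_c>0. \tag{2.1}$$

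Let $\rho_{kl}$ be the correlation of $z_k$ and $z_l$, and let $g$ be the empirical distribution of the $\rho_{kl}$ over $k\neq l$. Its moments are

$$\alpha_j=\frac{1}{N(N-1)}\sum_{k\ne l}\rho_{kl}^{\,j}. \tag{2.2}$$

We make two assumptions.

* **(i)** Each pair $(z_k,z_l)$ is bivariate normal, possibly degenerate.
* **(ii)** For any classes $c$ and $d$, the correlations $\rho_{kl}$ with $k\in\mathcal C_c$, $l\in\mathcal C_d$, $k\ne l$, if there are any, have empirical distribution $g$.

Both are Efron's. The first is used in his equation (6.2). The second is stated in the note after his Lemma 1 and at his equation (6.3). For a threshold $x$ put

$$x_c=\frac{x-\mu_c}{\sigma_c}\qquad\text{and}\qquad\bar\varphi^{(n)}(x)=\sum_c p_c\,\varphi^{(n)}(x_c). \tag{2.3}$$

Besides Fubini's theorem and dominated convergence, we use two textbook facts. The first is that $Ee^{iW}=e^{-\operatorname{Var}(W)/2}$ for a centered normal variable $W$. In particular $\varphi(a)=(2\pi)^{-1}\int e^{-isa}e^{-s^2/2}\,ds$, and differentiating in $a$ gives

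$$\varphi^{(n)}(a)=\frac1{2\pi}\int e^{-isa}\,(-is)^n e^{-s^2/2}\,ds. \tag{2.4}$$

The second is Fourier inversion (Folland, 1999, Theorem 8.26). If $K$ is continuous and integrable on $\mathbb R^2$, and $\tilde K(s,t)=\iint e^{isa+itb}K(a,b)\,da\,db$ is integrable, then for all $a,b$,

$$K(a,b)=\frac1{4\pi^2}\iint e^{-isa-itb}\,\tilde K(s,t)\,ds\,dt. \tag{2.5}$$

We begin with a single pair.

**Lemma 1** (tetrachoric series)**.** *Let $(U,V)$ be bivariate normal with $\mathcal N(0,1)$ margins and correlation $\rho\in[-1,1]$. Then*

$$K_\rho(a,b)\equiv\operatorname{Cov}\big(1\{U\ge a\},1\{V\ge b\}\big)=\sum_{j\ge1}\frac{\rho^j}{j!}\,\varphi^{(j-1)}(a)\,\varphi^{(j-1)}(b), \tag{2.6}$$

*and the series converges absolutely and uniformly in $(a,b,\rho)\in\mathbb R^2\times[-1,1]$.*

*Proof.* Let $J_u(a)=1\{u\ge a\}-1\{0\ge a\}$, the signed indicator of the interval from $0$ to $u$. Then

$$\int|J_u(a)|\,da=|u|\qquad\text{and}\qquad\int e^{isa}J_u(a)\,da=\frac{e^{isu}-1}{is}\quad(s\neq0). \tag{2.7}$$

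Subtracting nonrandom terms does not change a covariance, so $K_\rho(a,b)=\operatorname{Cov}(J_U(a),J_V(b))$. Since $E|UV|+E|U|\,E|V|<\infty$, Fubini's theorem and (2.7) show that $K_\rho$ is integrable and that, for $st\ne0$,

$$\begin{aligned}\tilde K_\rho(s,t)&=\frac{Ee^{isU+itV}-Ee^{isU}\,Ee^{itV}}{(is)(it)}=e^{-(s^2+t^2)/2}\;\frac{e^{-\rho st}-1}{-st}\\[4pt]&=\sum_{j\ge1}\frac{\rho^j}{j!}\Big[(-is)^{j-1}e^{-s^2/2}\Big]\Big[(-it)^{j-1}e^{-t^2/2}\Big].\end{aligned} \tag{2.8}$$

By (2.4), inverting this series term by term gives (2.6).

To justify doing so, bound the modulus of the $j$th term by $m_j(s,t)=e^{-(s^2+t^2)/2}|st|^{j-1}/j!$. We have $\sum_{j\ge1}|st|^{j-1}/j!=\int_0^1e^{r|st|}\,dr\le\int_{-1}^1e^{rst}\,dr$. Completing the square in $s$ therefore gives

$$\sum_{j\ge1}\iint m_j\,ds\,dt\le\int_{-1}^1\!\iint e^{-\frac12(s-rt)^2-\frac12(1-r^2)t^2}\,ds\,dt\,dr=\int_{-1}^1\frac{2\pi\,dr}{\sqrt{1-r^2}}=2\pi^2. \tag{2.9}$$

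So $\tilde K_\rho$ is integrable. Also $K_\rho$ is continuous, because $U$ and $V$ have no atoms. Hence (2.5) applies, and by (2.9) the integral may be taken term by term. The $j$th term of (2.6) has modulus at most $(4\pi^2)^{-1}\iint m_j$, which is summable and does not depend on $(a,b,\rho)$. ∎

The theorem now follows by counting pairs.

**Theorem 1** (Efron, 2010)**.** *Under model* (2.1) *and assumptions* (i) *and* (ii)*, for all real $x$ and $y$ we have $E\hat F(x)=\sum_cp_c\Phi^+(x_c)$ and*

$$\operatorname{Cov}\{\hat F(x),\hat F(y)\}=\operatorname{Cov}_0(x,y)+\operatorname{Cov}_1(x,y), \tag{2.10}$$

*where*

$$\operatorname{Cov}_0(x,y)=\frac1N\sum_cp_c\big\{\Phi^+(\max(x_c,y_c))-\Phi^+(x_c)\Phi^+(y_c)\big\} \tag{2.11}$$

*and*

$$\begin{aligned}\operatorname{Cov}_1(x,y)={}&\sum_{j\ge1}\frac{\alpha_j}{j!}\,\bar\varphi^{(j-1)}(x)\,\bar\varphi^{(j-1)}(y)\\&-\frac1N\sum_{j\ge1}\frac{\alpha_j}{j!}\sum_cp_c\,\varphi^{(j-1)}(x_c)\,\varphi^{(j-1)}(y_c).\end{aligned} \tag{2.12}$$

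*Both series converge absolutely and uniformly in $(x,y)$.*

*Proof.* The mean is immediate from (1.1) and (2.1). By bilinearity and (i),

$$\operatorname{Cov}\{\hat F(x),\hat F(y)\}=\frac1{N^2}\sum_{c,d}\ \sum_{k\in\mathcal C_c,\ l\in\mathcal C_d}K_{\rho_{kl}}(x_c,y_d). \tag{2.13}$$

Class $c$ contributes $N_c$ terms with $k=l$, each equal to the expression in braces in (2.11). These give $\operatorname{Cov}_0$.

Classes $c$ and $d$ contribute $N_cN_d-\delta_{cd}N_c$ terms with $k\ne l$, where $\delta_{cd}$ is Kronecker's delta. By (ii), the average of $\rho_{kl}^{\,j}$ over these terms is $\alpha_j$. Lemma 1 then shows that the total contribution from $k\neq l$ is

$$\sum_{c,d}\Big(p_cp_d-\frac{\delta_{cd}\,p_c}{N}\Big)\sum_{j\ge1}\frac{\alpha_j}{j!}\,\varphi^{(j-1)}(x_c)\,\varphi^{(j-1)}(y_d), \tag{2.14}$$

which is (2.12). ∎

Letting $x$ and $y$ run over a grid gives the matrix statement (2.29)–(2.31) of Efron (2010). The formula is exact for every grid, so no limit in the spacing is needed. One standard normal class and $x=y$ give (1.2).

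## 3 Accuracy of the rms approximation

For applications, Efron replaces the correlation penalty $\operatorname{Cov}_1$ by the term $j=2$ of the first series in (2.12). That term depends on the correlations only through the rms correlation $\alpha=\alpha_2^{1/2}$. The case $\rho=1$ of Lemma 1 controls what is discarded, in the way Parseval's identity does in the Hermite treatments.

**Corollary 1.** *Under the assumptions of Theorem 1, for all $x$ and $y$,*

$$\Big|\operatorname{Cov}_1(x,y)-\frac{\alpha^2}{2}\,\bar\varphi^{(1)}(x)\,\bar\varphi^{(1)}(y)\Big|\le\frac14\Big(\sup_{j\ge1,\ j\ne2}|\alpha_j|+\frac{\alpha^2}N\Big). \tag{3.1}$$

*Proof.* Put $\tau_j(a,b)=\varphi^{(j-1)}(a)\varphi^{(j-1)}(b)/j!$. Lemma 1 with $U=V$ gives $\sum_j\tau_j(a,a)=\Phi(a)\Phi^+(a)\le1/4$. Since $2|\tau_j(a,b)|\le\tau_j(a,a)+\tau_j(b,b)$, it follows that $\sum_j|\tau_j(a,b)|\le1/4$.

The weights $w_{cd}=p_cp_d-\delta_{cd}p_c/N$ in (2.14) are nonnegative and sum to $1-1/N$. The difference in (3.1) equals

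$$\sum_{c,d}w_{cd}\sum_{j\ne2}\alpha_j\tau_j(x_c,y_d)-\frac{\alpha^2}N\sum_cp_c\,\tau_2(x_c,y_c),$$

and bounding the two parts separately gives the result. ∎

For example, if $\alpha_1=0$ and $|\rho_{kl}|\le r$ for all $k\ne l$, the error is at most $\alpha^2(r+1/N)/4$. This bounds absolute error only, and the constant is not optimized.

## 4 Remarks

**A. Comparison with other proofs.** Every derivation counts pairs in essentially the same way. They differ in how they obtain the series (2.6). Table 1 lists what each route has to establish when no expansion is taken on trust. There $h_j$ is the $j$th Hermite polynomial and $\varphi_\rho$ is the bivariate normal density.

| Route | Steps needed | $\rho=\pm1$ |
|---|---|---|
| Bins (Efron, 2010) | Covariance of counts; Mehler's identity; termwise summation over bins; limit in the bin width | extra argument |
| Density (as in Sun and Stephens, 2018) | Mehler's identity; termwise integration over an unbounded quadrant | extra argument |
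| Hermite basis (as in Shang and Guo, 2026) | Completeness of the $h_j$; the relation $Eh_j(U)h_n(V)=\delta_{jn}\,j!\,\rho^j$; coefficients of an indicator; passage to the $L^2$ limit | included |
| Taylor series in $\rho$ (compare Plackett, 1954; Loginov, 2026) | The equation $\partial_\rho\varphi_\rho=\partial_a\partial_b\varphi_\rho$; differentiation of the quadrant integral; analyticity in the unit disc | extra argument |
| Section 2 | The transform (2.8); inversion under the bound (2.9) | included |

*Table 1: Routes to the series (2.6).*

A standard short proof of Mehler's identity (see Watson, 1933) already expands $e^{-\rho st}$, dominates the series, and integrates it term by term. That is about as much work as all of Lemma 1, and it produces only the density. The resulting bounds on the terms do not decay in $(a,b)$, so integration over a quadrant needs a second estimate. Moreover the majorant $e^{-(s^2+t^2)/2+|\rho st|}$ is not integrable at $|\rho|=1$.

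Transforming the covariance removes both problems. No quadrant integral remains to be done, and division by $st$ replaces $e^{|st|}$ with the average $\int_0^1e^{r|st|}dr$, which is integrable against the Gaussian weight.

The Hermite route also contains a Fourier argument. The usual proof of completeness expands an exponential under an integral and then invokes uniqueness of Fourier transforms. The other three steps in its row come on top of that. Section 2 spends its one Fourier argument directly on the quantity wanted. This is the sense in which the proof is simpler: it has fewer steps when everything beyond general theorems of integration and Fourier analysis is written out.

**B. The assumptions.** Without (ii), formula (2.13) and Lemma 1 still give an exact series, with separate correlation moments for each pair of classes. Neither assumption can simply be deleted from Theorem 1.

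* For (i), let $N=2$, $z_1\sim\mathcal N(0,1)$ and $z_2=\xi z_1$, with $\xi$ an independent fair sign. Every $\alpha_j$ is zero. Yet for $x>0$ the two indicators have covariance $\Phi^+(x)/2-\Phi^+(x)^2>0$.
* For (ii), let $z_1=z_2\sim\mathcal N(0,1)$ form one class and an independent $z_3\sim\mathcal N(\mu,1)$ another. Every $\alpha_j$ is $1/3$. As $\mu\to\infty$, $\operatorname{Var}\{\hat F(0)\}$ tends to $1/9$, while the right side of (2.10) tends to $1/18+1/54=2/27$.

**C. Random class labels.** Assumption (ii) may be replaced by random assignment. Start from standard normal variates satisfying (i), with any correlation matrix. Allocate them to classes of the given sizes uniformly at random, independently of their values, and then shift and scale as in (2.1). The conditional mean of $\hat F$ does not depend on the allocation, so the covariance is the average of (2.13) over allocations. Each ordered pair $k\ne l$ receives the labels $(c,d)$ with probability $(N_cN_d-\delta_{cd}N_c)/\{N(N-1)\}$. Averaging gives (2.14) again, so (2.10)–(2.12) hold exactly.

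**D. Histogram counts.** The number of variates in a bin $[x,x')$ is $N\{\hat F(x)-\hat F(x')\}$. Exact covariances of counts, for bins of any widths, therefore follow from (2.10) by differencing in each argument.

## 5 Summary

For pairwise bivariate normal variates in Efron's multi-class model, with a common distribution of correlations across pairs of classes, the covariance formula for the empirical cdf takes three steps:

* The covariance of two threshold indicators has the Fourier transform (2.8), an exponential series in the correlation.
* The bound (2.9) allows termwise inversion for every correlation in $[-1,1]$.
* Averaging over pairs replaces each power $\rho^j$ by the moment $\alpha_j$.

The same lemma, taken at $\rho=1$, gives the error bound (3.1) for the rms approximation.
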